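# CONSISTENCY OF THE EXACT POSTERIOR FOR THE NUMBER OF PRINCIPAL COMPONENTS IN HIGH-DIMENSIONAL GAUSSIAN PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seghouane and Cichocki derived a criterion for the number $q$ of principal components by approximating its posterior distribution, and proved consistency when the dimension $d$ is fixed and the sample size $N$ grows. We show that, under one explicit prior, the exact posterior is consistent both in fixed and in growing dimension. The data follow the Gaussian probabilistic PCA model, with unknown mean and noise variance and with condition number at most $N^{\ln N}$. If $q\ln N=o(\min(N,d))$, it suffices that the weakest signal-to-noise ratio be at least $(1+\varepsilon)\sqrt{d/N}$. When $d/N$ has a finite positive limit, this holds for every $q=o(N)$, and no estimator can improve the constant. In that regime $q$ may also be proportional to $N$, under an explicit spectral separation condition. These results follow from a finite sample bound on the posterior probability of a wrong order.

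## 1. INTRODUCTION

Principal component analysis (PCA) summarizes multivariate data by a few directions of large variance. Its user must decide how many directions to keep: too few lose signal, and too many fit noise. In the probabilistic model of Tipping and Bishop [2] this number is a parameter $q$, which can be given a posterior distribution. Seghouane and Cichocki [1] approximated such a posterior by an information criterion. Using the method of [3], they proved it consistent for fixed dimension $d$.

When $d$ grows with the sample size $N$, weak components are hidden by noise. A component separates from the noise eigenvalues only if its signal-to-noise ratio (SNR) exceeds $\sqrt{d/N}$ [4]. If $d/N$ has a finite positive limit, a single component with fixed SNR below this level cannot be detected consistently [5].

The Bayesian guarantees known to us do not reach this level. Approximations of the evidence were proposed in [6][7]. For bounded $q$ and $d/N\to c\in(0,1)$, BIC needs an SNR of order $\ln N$ [8]. The singular BIC of Drton, McCormack and Windisch [9] halves the constant but keeps this order. The BIC-type posterior of [10] is analysed for diverging SNR, and the results on exact posteriors in [11][12] concern sparse models. Among other methods, eigenvalue gaps are used in [13][14]. The tuned criterion of Hu, Zhang, Guo and Zhu [15] approaches the detection threshold for $q=o(N^{1/3})$, with candidate orders restricted to $o(d)$.

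This paper studies the posterior without approximation, with all orders below $\min(N-1,d)$ as candidates. For Gaussian data with condition number at most $N^{\ln N}$, one prior gives consistency in three regimes:

- for fixed $d$, as in [1], even if the SNR tends to zero more slowly than $\sqrt{\ln N/N}$;
- down to the level $\sqrt{d/N}$ when $q\ln N=o(\min(N,d))$, and for all $q=o(N)$ when $d\asymp N$;
- for $q$ proportional to $N\asymp d$, under a separation condition of the Bai–Silverstein type [16].

The proof combines tests with a prior mass bound, following Schwartz [17], and uses a complexity prior as in [11][18]. Applied directly, that method pays for roughly $dq$ eigenvector parameters, which is far too much near the threshold. We remove this cost by invariance. We then reduce the cost of the eigenvalues to $o(N)$ by a Dirichlet process prior, and construct a test whose error exponent grows with the number of omitted components.

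Section 2 recalls the model. Section 3 derives the criterion and proves its consistency. Section 4 works through an example, and Section 5 concludes.

## 2. REVIEW OF PCA AND PROBABILISTIC PCA

### 2.1 The sample spectrum

Let $D=(\mathbf t_1,\dots,\mathbf t_N)$ be observations in $\mathbb R^d$, $d\ge2$. Let $v_1\ge\dots\ge v_d$ be the eigenvalues of $S=N^{-1}\sum_i(\mathbf t_i-\bar{\mathbf t})(\mathbf t_i-\bar{\mathbf t})^T$. Throughout,
$$n=N-1,\quad m=\min(n,d),\quad M=\max(n,d),\quad L=\ln N,\quad x_i=\sqrt{Nv_i}.$$
The criterion of [1] is written with coordinate variances, after the fitted covariance has been taken diagonal. We read it in the basis of sample eigenvectors, where it is
$$ICPPA(k)=\sum_{i\le k}\ln v_i+(d-k)\ln\Big(\frac1{d-k}\sum_{i>k}v_i\Big)+\frac kN\ln N. \tag{1}$$

### 2.2 The probabilistic model

The observations are independent $\mathcal N(\mu,C)$ vectors, where $C=WW^T+\sigma^2I_d$ and $W$ has rank $q<m$. The eigenvalues of $C$ are $\ell_1\ge\dots\ge\ell_q>\ell_{q+1}=\dots=\ell_d=\sigma^2$. For $q\ge1$, the weakest SNR is $\theta=\ell_q/\sigma^2-1$. We assume that the true covariance satisfies
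$$\ell_1/\sigma^2\le N^{\ln N}. \tag{2}$$

One can write $NS=Y^TY$, where the $n\times d$ matrix $Y$ has independent $\mathcal N(0,C)$ rows and singular values $x_1,\dots,x_m$. In law, $Y=ZC^{1/2}$ with $Z$ standard Gaussian. Since $YY^T=ZCZ^T$, the $x_i$ increase with $C$ in this representation. Also in law, $Y=Y_0+\sigma Z$, where $Y_0$ has rank at most $q$ and is independent of $Z$.

We use three standard facts [19].

- The singular values $z_1\ge\dots\ge z_m$ of $Z$ satisfy $Ez_1\le\sqrt M+\sqrt m$ and $Ez_m\ge\sqrt M-\sqrt m$.
- The vector of ordered singular values is 1-Lipschitz in the Frobenius norm.
- A $\lambda$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.

## 3. EXACT BAYESIAN ESTIMATION OF THE NUMBER OF PRINCIPAL COMPONENTS

### 3.1 Derivation of the criterion

Write the model of order $k\in\{0,\dots,m-1\}$ as
$$C=\sigma^2K,\qquad K=U\,\mathrm{diag}(e^{y_1},\dots,e^{y_k},1,\dots,1)\,U^T,\qquad y_i>0.$$
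In every model, give $(\mu,\sigma)$ the noninformative prior $d\mu\,d\sigma/\sigma$, and give $U$ the Haar distribution on the orthogonal group. Let $y=(y_1,\dots,y_k)$ be a sample from a Dirichlet process [20] of total mass one, whose base measure $G$ has density $(1+y)^{-2}$ on $(0,\infty)$. Denote the law of $y$ by $\Pi_k$. Finally, give the order $k$ the prior probability
$$\pi_k\propto e^{-(a_1+\dots+a_k)},\qquad a_j=10\min\{jL,\ L^2(Nj)^{1/3}\}. \tag{3}$$
This prior depends only on $N$ and $d$. Note that $a_0=0$ and that $a_j$ is nondecreasing.

Integrating the likelihood over $\mu$ leaves a multiple of $|C|^{-n/2}\exp\{-\frac N2\mathrm{tr}(C^{-1}S)\}$. Integrating next over $\sigma$ leaves a multiple of $|K|^{-n/2}(\mathrm{tr}\,K^{-1}S)^{-nd/2}$. Neither constant depends on $k$ or $K$. Hence $p(k|D)\propto\pi_kF_k$, where
$$F_k=\int f_y\,d\Pi_k(y),\qquad f_y=\int|K|^{-n/2}\Big(\frac{\mathrm{tr}\,K^{-1}S}{\mathrm{tr}\,S}\Big)^{-nd/2}dU. \tag{4}$$
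The posterior mode minimizes the exact information criterion
$$EIC(k)=-\frac2N\ln F_k+\frac2N\sum_{j\le k}a_j. \tag{5}$$
Like (1), this is a goodness of fit term plus a penalty. Here, however, the eigenvectors are integrated out rather than fitted.

### 3.2 Consistency

For $q\ge1$ put
$$\tau=16\Big[\Big(\frac{m\,a_q}{m-q}\Big)^{1/2}+(q\,a_q)^{1/4}\Big],\qquad h=\frac{M-q}{8\sqrt M},\qquad \rho=\frac\tau h .$$

**Theorem 1.** *Let $N\ge10^4$, $d\ge2$ and $0\le q<m$, and assume (2).*

*(i) If $q\ge1$ and $\rho\le1$, then*
$$E\sum_{k<q}p(k|D)\le N^{-3}+P\{x_q<(1+\rho)x_{q+1}\}.$$

*(ii) With no further condition, $E\sum_{k>q}p(k|D)\le N^{-3}$.*

**Theorem 2.** *Let $d$, $q<m$, $\mu$ and $C$ depend on $N$, subject to (2). Suppose that $q=0$, or that $q\ge1$ and one of the following holds.*

*(a) The dimension $d$ is fixed and $\theta\sqrt{N/\ln N}\to\infty$.*

*(b) $\theta\ge(1+\varepsilon)\sqrt{d/n}$, where $\varepsilon=\varepsilon_N\in(0,1]$ and $\varepsilon^4m/(q+a_q)\to\infty$.*

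*(c) $(m-q)/(N^{2/3}L^2)\to\infty$, and for a fixed $\kappa\in(0,1)$ we have $\kappa N\le d\le N/\kappa$ and there is $u=u_N$ with*
$$(1+\kappa)\sigma^2\le u\le\frac{\ell_q}{1+\kappa},\qquad g:=\frac1n\sum_{i=1}^d\Big(\frac{\ell_i}{\ell_i-u}\Big)^2\le1-\kappa. \tag{6}$$

*Then $E[1-p(q|D)]\le3N^{-3}$ for all large $N$. Consequently, almost surely, $p(q|D)\to1$ and $q$ is the unique minimizer of $EIC$ for all large $N$.*

For fixed $\varepsilon$, the growth condition in (b) holds if $q\ln N=o(m)$. It also holds for every $q=o(m)$ if $m/(\sqrt N L^3)\to\infty$, in particular if $d\asymp N$. In (b) the ratio $d/N$ may tend to zero or to infinity.

### 3.3 The evidence of the true order

Let $\Omega=Y/\|Y\|_F$. Relative to the uniform probability on the unit sphere, $\Omega$ has the angular Gaussian density $|K|^{-n/2}(\mathrm{tr}\,K^{-1}\Omega^T\Omega)^{-nd/2}$. Thus $f_y$ is the density of $\Omega V$, where $V$ is an independent Haar matrix, and every $F_k$ is a probability density. This is an instance of the known relation between Haar priors and invariant likelihoods [21].

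The posterior depends only on the singular values of $\Omega$. We may therefore suppose that $\Omega$ has density $f_*=f_{y^*}$, where $y_i^*=\ln(\ell_i/\sigma^2)\in(0,L^2]$ for $i\le q$. Integrals with no indicated measure are taken over the sphere.

**Lemma 1.** *If $N\ge10^4$ and (2) holds, then $\int f_*^2/F_q\le e^{3a_q/5}$.*

*Proof.* For $q=0$ both densities equal one. Let $q\ge1$ and $\delta\in[1/N,1]$. Assign $y_i^*$ to the cell $I_j=(j\delta,(j+1)\delta]$ with $j=\lceil y_i^*/\delta\rceil$, and let $n_j$ count the indices assigned to $I_j$. The number $J$ of cells used is at most $\min(q,L^2/\delta+1)$. Each of them has $G_j:=G(I_j)\ge\delta/(3+L^2)^2\ge N^{-2}$.

Let $B$ be the set of $y$ with exactly $n_j$ coordinates in each $I_j$. The Dirichlet-multinomial formula, with products over the cells used, gives
$$\Pi_q(B)=\prod_j\frac{G_j(G_j+1)\cdots(G_j+n_j-1)}{n_j!}\ge\prod_j\frac{G_j}{n_j}\ge N^{-3J}.$$

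For $y\in B$ we have $0\le y_i-y_i^*\le2\delta$ after a permutation, which does not change $f_y$. If $\phi_v$ is the $\mathcal N(0,v)$ density and $t\ge0$, then
$$\int_{\mathbb R}\frac{\phi_v^2}{\phi_{ve^t}}=\frac{e^t}{\sqrt{2e^t-1}}\le e^{t^2/2}.$$
Indeed, the logarithm of the middle term vanishes at zero and has derivative $(e^t-1)/(2e^t-1)\le t$.

Multiply this bound over the $nq$ entries in which the two diagonal models differ. The randomized map $Y\mapsto\Omega V$ cannot increase the $\chi^2$ divergence, so $\int f_*^2/f_y\le e^{2Nq\delta^2}$ for $y\in B$. Since $F_q\ge\int_Bf_y\,d\Pi_q$, convexity of $1/x$ yields
$$\ln\int f_*^2/F_q\le2Nq\delta^2+3JL.$$
With $\delta=1/N$ the right side is at most $2+3qL\le6qL$. With $\delta=L(Nq)^{-1/3}$, which lies in $[1/N,1]$, it is at most $5L^2(Nq)^{1/3}+3L\le6L^2(Nq)^{1/3}$. ∎

Let $A$ be an event determined by the singular values of $\Omega$, and let $\mathcal K$ be a set of orders. We have $F_q\,p(\mathcal K|D)^2\le F_q\,p(\mathcal K|D)\le\sum_{k\in\mathcal K}(\pi_k/\pi_q)F_k$. The Cauchy–Schwarz inequality and Lemma 1 therefore give
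$$\big(E[1_A\,p(\mathcal K|D)]\big)^2\le e^{3a_q/5}\sum_{k\in\mathcal K}\frac{\pi_k}{\pi_q}\int_AF_k. \tag{7}$$
For $k<q$ the prior ratio is very large. We need an event that is correspondingly unlikely under every model of order $k$.

### 3.4 Spacings of the noise singular values

We first use a block form of bidiagonalization, related to the band models of [22]. Let $1\le s\le m/4$, $J=\lfloor\sqrt{m/s}\rfloor$ and $Y=Z\,\mathrm{diag}(\sqrt\ell\,I_s,I_{d-s})$.

By polar decomposition, an orthogonal transformation on the left turns the first $s$ columns into a positive definite block $\sqrt\ell A_1$ followed by zeros. An orthogonal transformation of the remaining columns turns their first $s$ rows into a positive definite block $B_1$ followed by zeros. The lower right $(n-s)\times(d-s)$ block is again standard Gaussian, so the step can be repeated.

After $J$ steps, the upper left $Js\times(J+1)s$ corner is block bidiagonal. Its diagonal is $\sqrt\ell A_1,A_2,\dots,A_J$ and its superdiagonal is $B_1,\dots,B_J$. The blocks $A_j$ and $B_j$ have the singular values of standard Gaussian matrices of sizes $(n-(j-1)s)\times s$ and $s\times(d-js)$. Since $Js\le\sqrt{ms}$, their smallest eigenvalues $\alpha_j,\beta_j$ satisfy
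$$E\alpha_j\ge\sqrt n-2\sqrt s,\qquad E\beta_j\ge\sqrt d-2\sqrt s. \tag{8}$$
Take nonnegative unit vectors $\varphi\in\mathbb R^J$ and $\chi\in\mathbb R^{J+1}$, and compress the corner by the isometries $\varphi\otimes I_s$ and $\chi\otimes I_s$. The result is a nonnegative combination of positive definite $s\times s$ blocks. Hence
$$x_s\ge\sqrt\ell\,\varphi_1\chi_1\alpha_1+\sum_{j=2}^J\varphi_j\chi_j\alpha_j+\sum_{j=1}^J\varphi_j\chi_{j+1}\beta_j. \tag{9}$$

**Lemma 2.** *For a standard Gaussian matrix of any size and $1\le s\le m$, $E(z_1-z_s)\le6\sqrt s$.*

*Proof.* If $s>m/4$, use $E(z_1-z_m)\le2\sqrt m$. Otherwise transpose, if necessary, so that $d=m$. Apply (8) and (9) with $\ell=1$, $\varphi=J^{-1/2}(1,\dots,1)$ and $\chi=(\varphi,0)$. This gives
$$Ez_s\ge\sqrt n+\sqrt d-4\sqrt s-\sqrt d/J\ge\sqrt n+\sqrt d-6\sqrt s,$$
while $Ez_1\le\sqrt n+\sqrt d$. ∎

The next lemma carries this bound over to noise in the presence of a signal of any strength. It adapts to singular values the gap comparison for Dyson Brownian motion used in [23][24]. A coupling of the same kind is used in [25] to compare the singular values themselves.

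**Lemma 3.** *Let $Y=Y_0+Z$ with $Y_0$ deterministic, and let $\mathrm{rank}\,Y_0<i\le j\le m$. Then $E(x_i-x_j)\le6\sqrt{j-i+2}$.*

*Proof.* Put $k=i-1$. For $k=0$ the claim follows from Lemma 2, so let $k\ge1$. Suppose first that $\nu=M-m\ge1$.

Consider a matrix Brownian motion started at a matrix with distinct positive singular values. By Bru's results [26], its singular values remain distinct and positive, and solve
$$dx_l=dw_l+\Big(\frac{\nu}{2x_l}+\sum_{r\ne l}\frac{x_l}{x_l^2-x_r^2}\Big)dt \tag{10}$$
with independent Brownian motions $w_l$. The drift is locally Lipschitz on this region, so the solution is strong and pathwise unique.

Use as coordinates the gaps $\gamma_l=x_l-x_{l+1}$, with $x_{m+1}=0$. For $l<m$ the drift of $\gamma_l$ is
$$\frac1{\gamma_l}-\frac{\gamma_l}2\Big[\frac{\nu}{x_lx_{l+1}}+\sum_{r\ne l,l+1}\Big(\frac1{(x_r-x_l)(x_r-x_{l+1})}+\frac1{(x_r+x_l)(x_r+x_{l+1})}\Big)\Big].$$
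The drift of $\gamma_m$ is
$$\frac\nu{2\gamma_m}-\sum_{r<m}\frac{\gamma_m}{(x_r-x_m)(x_r+x_m)}.$$
Thus, for any number of particles, the drift of each gap is nondecreasing in all the other gaps.

Let $\xi_{k+1},\dots,\xi_m$ solve (10) with the first $k$ particles removed. Keep the same $\nu$, the same initial values and the same $w_{k+1},\dots,w_m$. This is the singular value process of an $(n-k)\times(d-k)$ matrix Brownian motion.

In the full system, the first $k$ particles add to the drift of $x_l$, $l>k$, the term $-\sum_{r\le k}x_l/(x_r^2-x_l^2)$. This term is strictly decreasing in $x_l$ and vanishes at zero. It therefore strictly lowers the drift of every $\gamma_l$ with $l>k$.

For $l>k$ let $\Delta_l=(\xi_l-\xi_{l+1})-\gamma_l$, with $\xi_{m+1}=0$. The Brownian terms cancel, so $\Delta_l$ is continuously differentiable. By the two observations above, $\Delta_l'>0$ whenever $\Delta_l=0$ and all $\Delta_r\ge0$. Hence all $\Delta_l$ become positive immediately after time zero. None can return to zero, since at the first return its derivative would be nonpositive. It follows that $x_i-x_j\le\xi_i-\xi_j$ at time one.

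Let the starting matrix tend to $Y_0$. The initial values of $\xi$ then tend to zero. Expected singular values are Lipschitz in the starting matrix, so Lemma 2 gives
$$E(x_i-x_j)\le6\sqrt{j-i+1}\qquad(n\ne d). \tag{11}$$

Now let $n=d$. If $j<m$, append an independent standard Gaussian row, and call the new singular values $x_l'$. Interlacing gives $x_i-x_j\le x_i'-x_{j+1}'$, and (11) applies. If $j=m$, rotate so that the last $d-k$ columns of $Y_0$ vanish, and project away from the span of the first $k$ columns of $Y$. This changes $Y$ by a matrix of rank at most $k$ and leaves a standard Gaussian block of size $(m-k)\times(m-k)$. Thus $Ex_i\le2\sqrt{m-k}=2\sqrt{j-i+1}$. ∎

**Lemma 4.** *Let $N\ge10^4$, $1\le q<m$ and $\rho\le1$, and put $A=\{x_q\ge(1+\rho)x_{q+1}\}$. Under every model of order $q-r$ with $1\le r\le q$, whether or not it satisfies (2),*
$$P(A)\le2e^{-4ra_q}.$$

*Proof.* The event is scale invariant, so take $\sigma=1$. Since $\rho h=\tau$,
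$$A\subset\{x_q-x_{q+1}\ge\tau\}\cup\{x_{q+1}\le h\}.$$
Put $s=\min\{r,\ m-q,\ \lfloor\tau^2/484\rfloor\}$. We have $s\ge1$ because $\tau^2\ge256a_q\ge2560L$.

For the first event, condition on $Y_0$ and consider
$$R=\frac1s\sum_{l=q-s+1}^qx_l-\frac1s\sum_{l=q+1}^{q+s}x_l\ \ge\ x_q-x_{q+1}.$$
All the indices exceed $q-r$, so Lemma 3 gives $E[R|Y_0]\le6\sqrt{2s+1}\le11\sqrt s\le\tau/2$. Moreover, $R$ is $\sqrt{2/s}$-Lipschitz in $Z$. The first event therefore has probability at most $e^{-s\tau^2/16}$.

For the second event, use $Y=ZC^{1/2}$ with $C\succeq I$. Then $x_{q+1}\ge R':=s^{-1}\sum_{l=q+1}^{q+s}z_l$. From $\tau\le h$ we get $s\le h^2/484\le(M-q)/2$. Passing to an $M\times(q+s)$ submatrix of $Z$ or $Z^T$,
$$ER'\ge\sqrt M-\sqrt{q+s}\ge\frac{M-q-s}{2\sqrt M}\ge2h.$$
As $R'$ is $s^{-1/2}$-Lipschitz, the second event has probability at most $e^{-sh^2/2}\le e^{-s\tau^2/16}$.

It remains to check that $s\tau^2/16\ge4ra_q$. If $s=r$ or $s=m-q$, this follows from $\tau^2\ge256\,ma_q/(m-q)$. Otherwise $s\ge\tau^2/968$, and it follows from $\tau^4\ge65536\,qa_q$. ∎

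### 3.5 Proof of Theorem 1

*Case $k<q$.* Use (7) with the event of Lemma 4. The integral $\int_AF_{q-r}$ is an average of probabilities of $A$ under models of order $q-r$. Also $\pi_{q-r}/\pi_q\le e^{ra_q}$. Hence
$$\Big(E\Big[1_A\sum_{k<q}p(k|D)\Big]\Big)^2\le2e^{3a_q/5}\sum_{r\ge1}e^{-3ra_q}\le4e^{-2a_q}\le N^{-6}.$$
Taking the square root and adding $P(A^c)$ proves (i).

*Case $k>q$.* Use (7) with $A$ the whole sphere. Since $\sum_{k>q}\pi_k/\pi_q\le2e^{-a_{q+1}}$,
$$\Big(E\sum_{k>q}p(k|D)\Big)^2\le2e^{3a_q/5-a_{q+1}}.$$
For $q=0$ the exponent is $-10L$. For $q\ge1$ it is at most $-2a_2/5=-8L$. This proves (ii). ∎

### 3.6 Proof of Theorem 2

For $q=0$, Theorem 1(ii) gives the bound. Let $q\ge1$, $\sigma=1$ and $C$ diagonal. It suffices to show that, for large $N$, we have $\rho\le1$ and $x_q\ge(1+\rho)x_{q+1}$ with probability at least $1-N^{-3}$.

The value $x_{q+1}$ is at most the norm of the last $d-q$ columns of $Y$. So, with probability at least $1-N^{-8}$,
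$$x_{q+1}\le\sqrt n+\sqrt d+4\sqrt L. \tag{12}$$

*Case (a).* Here $\rho=O(\sqrt{L/N})$. The first $q$ columns give $x_q\ge\sqrt{1+\theta}\,(\sqrt n-\sqrt q-4\sqrt L)$ with probability at least $1-N^{-8}$. With (12), we obtain $x_q/x_{q+1}\ge\sqrt{1+\theta}\,(1-O(\sqrt{L/N}))$. This eventually exceeds $1+\rho$.

*Case (b).* Here $q=o(m)$, and
$$\rho=O\big(\sqrt{(q+a_q)/M}\big)=o\big(\varepsilon^2\sqrt{m/M}\big).$$
To bound $x_q$ from below, lower $\ell_1,\dots,\ell_q$ to $\ell=1+(1+\varepsilon)\sqrt{d/n}$ and use (9) with $s=q$. Put
$$\eta=2\sqrt q+4\sqrt L=o(\varepsilon^2\sqrt m),\qquad\alpha=\sqrt n-\eta,\qquad\beta=\sqrt d-\eta.$$
By (8) and concentration, all $\alpha_j\ge\alpha$ and all $\beta_j\ge\beta$, except with probability at most $2JN^{-8}$.

On this event, optimizing (9) over $\varphi$ and $\chi$ shows that $x_q$ is at least the norm of the $J\times(J+1)$ bidiagonal matrix with diagonal $\sqrt\ell\alpha,\alpha,\dots,\alpha$ and superdiagonal $\beta$. Here we use that a nonnegative matrix has nonnegative leading singular vectors. The Gram matrix of its rows is
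$$(\alpha^2+\beta^2)I+\alpha\beta\,(P_J+\omega e_1e_1^T),\qquad\omega=(\ell-1)\alpha/\beta,$$
where $P_J$ is the adjacency matrix of a path on $J$ vertices.

For large $N$ we have $1+\varepsilon/2\le\omega\le3$. The vector $(\omega^{-j})_{j\le J}$ has Rayleigh quotient at least $\omega+\omega^{-1}-1/J$ for $P_J+\omega e_1e_1^T$. Since $1/J=o(\varepsilon^2)$,
$$x_q^2\ge(\alpha+\beta)^2+\alpha\beta\Big(\frac{(\omega-1)^2}\omega-\frac1J\Big)\ge(\alpha+\beta)^2+\frac{\alpha\beta\varepsilon^2}{13}.$$
Therefore, for large $N$,
$$x_q\ge\alpha+\beta+\frac{\varepsilon^2\min(\alpha,\beta)}{78}\ge\sqrt n+\sqrt d+\frac{\varepsilon^2\sqrt m}{100}.$$
With (12), $x_q/x_{q+1}-1$ is at least a positive constant times $\varepsilon^2\sqrt{m/M}$. This eventually exceeds $\rho$.

*Case (c).* Each of the first $q$ summands in (6) is at least one, so $n-q\ge\kappa n$. Since $a_q\le10L^2N^{2/3}$, it follows that $\rho\to0$. We show that $x_q/x_{q+1}$ stays bounded away from one.

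This is the exact separation phenomenon of [16]. We need a probability bound that allows unbounded $\ell_1$, and obtain it from the following theorem [27, Theorem 2.1].

Let $H=H^{(0)}+\sum_j\zeta_jH^{(j)}$, with symmetric $p\times p$ coefficients and independent standard normal $\zeta_j$. Let $H^{\rm free}$ be obtained by replacing the $\zeta_j$ by a free semicircular family. Put $b^2=\|\sum_{j\ge1}(H^{(j)})^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Then, with probability at least $1-e^{-x^2}$, every eigenvalue of $H$ lies within
$$c_0\{(vb)^{1/2}(\ln p)^{3/4}+vx\}$$
of the spectrum of $H^{\rm free}$, where $c_0$ is universal.

Below, constants depend only on $\kappa$. Define
$$\Gamma=\mathrm{diag}\Big(\frac{\ell_i}{\ell_i-u}\Big),\quad Q=\begin{pmatrix}\Gamma&0\\0&-I_n\end{pmatrix},\quad X=\frac1{\sqrt n}\begin{pmatrix}0&Z^T\\Z&0\end{pmatrix}=\sum_j\zeta_jX_j.$$
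By (6), $\|Q\|\le(1+\kappa)/\kappa$. The map $\Phi(B)=E[XBX]$ sends $\mathrm{diag}(B',B'')$ to $n^{-1}\mathrm{diag}((\mathrm{tr}B'')I_d,(\mathrm{tr}B')I_n)$. Consider the path
$$H_t=Q^{-1}+t^2\Phi(Q)+tX,\qquad0\le t\le1.$$

We invert its free model by a Fock space factorization, in the spirit of [28]. Realize the semicircular family as $\lambda_j+\lambda_j^*$, where the creation operators satisfy $\lambda_i^*\lambda_j=\delta_{ij}$. For $T=\sum_jX_j\otimes\lambda_j$ we have $T^*BT=\Phi(B)$, so
$$H_t^{\rm free}=(1+tQT)^*\,Q^{-1}\,(1+tQT).$$
Moreover,
$$(QT)^*QT=\Phi(Q^2)=\mathrm{diag}(I_d,gI_n),\qquad((QT)^2)^*(QT)^2=\Phi(Q\Phi(Q^2)Q)=gI.$$
The Neumann series gives $\|(1+tQT)^{-1}\|\le2/(1-\sqrt g)\le4/\kappa$. Hence $H_t^{\rm free}$ has no spectrum in an interval $[-3c_1,3c_1]$, with $c_1>0$ independent of $t$ and $N$. We may take $c_1\le\kappa/2$.

For $H_t$ we have $b=O(1)$ and $v^2\le2/n$. Apply the cited theorem with $x=3\sqrt L$ on a fixed, sufficiently fine grid of values of $t$. The path is $O(1)$-Lipschitz outside an event of exponentially small probability. Thus, with probability $1-O(N^{-9})$, no $H_t$ has an eigenvalue in $[-c_1,c_1]$.

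On this event $H_1$ has as many positive eigenvalues as $H_0=Q^{-1}$, namely $q$. Now
$$H_1=\begin{pmatrix}-uC^{-1}&Z^T/\sqrt n\\Z/\sqrt n&-rI_n\end{pmatrix},\qquad r=1-\frac{\mathrm{tr}\,\Gamma}n.$$
The positive entries of $\Gamma$ are at least one, so $\mathrm{tr}\,\Gamma\le ng$. Hence $\kappa\le r=O(1)$.

Replacing $r$ by $r'=r\pm c_1>0$ does not change the number of positive eigenvalues. By the Schur complement, this number is that of $Z^TZ/(nr')-uC^{-1}$, which equals $\#\{i:x_i^2>nur'\}$. Therefore $x_q^2/x_{q+1}^2\ge(r+c_1)/(r-c_1)$, which is bounded away from one.

In all cases $E[1-p(q|D)]\le3N^{-3}$ for large $N$. This bound is summable, so $p(q|D)\to1$ almost surely, however the samples for different $N$ are coupled. Once $p(q|D)>1/2$, the order $q$ is the unique minimizer of (5). ∎

## 4. WORKED EXAMPLE

We compare the criteria analytically when $d/N\to1/2$ and (2) holds.

*Pure noise.* If $q=0$, then $v_1/(d^{-1}\mathrm{tr}\,S)\to\lambda=(1+2^{-1/2})^2$. Hence $ICPPA(0)-ICPPA(1)\to\lambda-1-\ln\lambda>0$, and (1) is inconsistent. The criterion $EIC$ is consistent by Theorem 2.

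Exact integration alone would not be enough. Keep (4), but give all orders equal prior probability, as in [1]. Consistency at $q=0$ would then force $F_1\to0$ in probability, since $F_0=1$. By concavity,
$$E\min(F_1,1)\ge\int E\min(f_y,1)\,dG(y).$$
For a single component with fixed SNR $e^y-1<2^{-1/2}$, the law of the sample eigenvalues is mutually contiguous with their law under pure noise [5]. The integrand thus has positive lower limit for these $y$, and Fatou's lemma gives a contradiction.

*Sublinear order.* If $q=o(N)$ and $\liminf\theta>2^{-1/2}$, case (b) applies. The constant cannot be lowered by any method. Indeed, when the direction of a single component is uniformly random, the sample eigenvalues are sufficient, and the same contiguity result prevents consistent discrimination between $q=0$ and $q=1$. Both statements hold for any limit $d/N\to c\in(0,\infty)$, with $\sqrt c$ in place of $2^{-1/2}$.

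*Proportional order.* Let $q/N\to1/10$ and $\theta\ge3$, and take $u=2\sigma^2$. Each noise summand in (6) equals one and each signal summand is at most four. So $g\le0.4+0.4+o(1)$, and case (c) applies. The posterior identifies exactly an order close to $N/10$, although the SNR may stay bounded.

## 5. CONCLUSION

The consistency obtained from Bayesian arguments in [1] persists in high dimension once the eigenvectors are integrated out and the priors on the eigenvalues and the order are chosen as in Section 3.1. For Gaussian data satisfying (2), with $d/N$ tending to a finite positive limit, the exact posterior attains the optimal detection threshold for every sublinear order. It also recovers orders proportional to $N$ under condition (c).

The criterion is an integral rather than a closed formula, and we give no algorithm for evaluating it. The numerical constants were chosen for the proofs and are not meant for small samples. We do not treat non-Gaussian data, which [8][15] allow, and we do not claim that condition (c) is necessary.
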